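\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dcm}{\textsc{DCM}}
\newcommand{\lp}{\log_{\varphi}}
\newcommand{\tree}{\mathcal{T}}

\title{The Latency Cost of Carries: Parallel Integer Multiplication with Fixed Schedules in the Distributed Memory Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of communication steps needed to multiply two $n$-digit integers on $P\le n$ processors, for $n$ a power of two and $P$ a power of four. The digits are spread evenly, a processor sends or receives one message per step, and the communication schedule does not depend on the input values. Let $\varphi$ be the golden ratio. Without carries, the optimal latency at bandwidth cost $O(n/\sqrt P)$ is $\lp P\pm O(1)$. We prove that carries make multiplication slower.

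For a bandwidth budget $W$ between $\Theta(n/\sqrt P)$ and $n$, the optimal latency is $\lp(nP/W)\pm O(\log\log P)$ in two settings. The first covers \emph{all} algorithms, even randomized ones with unlimited local computation, when the digits are distributed cyclically and $\log_2^2n\le P\le\sqrt n$. The second covers \emph{conventional} algorithms, which form elementary products and pass carries upward, when each processor holds a contiguous block of digits. In particular, bandwidth-optimal standard multiplication with sufficient memory has optimal latency $(3/2+o(1))\lp P$. For arbitrary algorithms on arbitrary balanced layouts we prove weaker trade-offs: latency $\lp P+O(1)$ forces bandwidth at least $n/P^{o(1)}$, and local memories of size $O(n/P)$ force latency at least $(3/2-o(1))\lp P$.
\end{abstract}

\section{Introduction}

Integer multiplication differs from polynomial multiplication only by its carries. In a sequential computation they are a minor expense. In a parallel one they make a single output digit depend on a large part of the product. It is natural to ask whether this dependence has a cost that no algorithm can avoid.

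De Stefani~\cite{DS20} gave parallel versions of the standard and Karatsuba algorithms, called COPSIM and COPK, for $P$ processors with distributed memory. Each has optimal \emph{bandwidth cost} (words communicated) in its class. Their \emph{latency} (consecutive messages) exceeds the lower bounds of~\cite{BD19,DS19} by a factor $O(\log^2P)$. For example, given enough memory, COPSIM has bandwidth $O(n/\sqrt P)$ and latency $O(\log^2P)$, against a latency bound of $\Omega(1)$. That paper asks whether the algorithms or the lower bounds can be improved.

A fan-in argument raises the lower bound to $\lp P-O(1)$, where $\varphi=(1+\sqrt5)/2$. This bound ignores both bandwidth and carries, and we show that carry-less multiplication attains it with bandwidth $O(n/\sqrt P)$. Integer multiplication cannot do so. It obeys a trade-off in which saving bandwidth costs latency, and the trade-off does not rely on any assumption about how the product is computed.

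\paragraph{Related work}
The bounds of Bilardi and De Stefani~\cite{BD19} and De Stefani~\cite{DS19} concern standard, Toom-Cook and hybrid algorithms. Their latency bounds come from dividing a bandwidth bound by the message size. Nissim, Schwartz and Spiizer~\cite{NSS24} study parallel Toom-Cook algorithms and their fault tolerance. Solomonik et al.~\cite{SCKD14} prove trade-offs between synchronization and bandwidth in linear algebra, for prescribed dependency graphs. We know of no earlier algorithm-independent latency--bandwidth trade-off for integer multiplication.

The closest work is in circuit complexity. Wegener and Woelfel~\cite{WW} used Nechiporuk's subfunction method~\cite{Nec66} to show that the middle bit of a product requires formulas of size $\Omega(n^{3/2})$. For $n=P$, constant memory and deterministic algorithms, Theorem~\ref{thm:intro-lower}(a) below is essentially a consequence of their result. We use the same method, in the one-way communication form due to Klauck~\cite{Kla}. In our setting the wires carry long messages, and the partition of the variables is dictated by the data layout. We therefore need a statement about arbitrary sets of digit positions (Lemma~\ref{lem:read}).

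Several other ingredients have precedents. Woelfel~\cite{Woe05} exploited the hashing properties of multiplication in lower bounds. Our entropy argument is the usual one for augmented indexing, a problem going back to~\cite{MNSW98}. The pigeonhole step in Theorem~\ref{thm:near} follows arguments for oblivious branching programs~\cite{AM88,Ger94}. The constant $\varphi$, the matrix norm argument and the Fibonacci schedule come from the theory of gossiping~\cite{EM89,KCV92}.

\paragraph{Our contributions}
All results concern algorithms with a fixed communication schedule. Throughout, $n\ge P$, $n$ is a power of two, and $P$ is a sufficiently large power of four. Section~\ref{sec:prelim} defines the remaining terms. In brief, a layout is \emph{scattered} if every processor holds digits from all parts of one factor, and an algorithm is \emph{conventional} if the products that make up the lower half of the result also feed the digits just above it.

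\begin{itemize}
\item We prove lower bounds that allow unlimited local computation and, except in the conventional case, bounded-error randomization.

\begin{theorem}[Latency--bandwidth trade-off]\label{thm:intro-lower}
Let $W\ge n/P$. Consider an integer multiplication algorithm with a fixed schedule, a balanced layout and latency $L$, whose bandwidth cost or local memory size is at most $W$.
\begin{enumerate}
\item[(a)] $L\ge\lp(n\sqrt P/W)-\lp\log_2P-O(1)$.
\item[(b)] If the layout is scattered or the algorithm is conventional, then
\[L\ge\lp(nP/W)-\lp\log_2P-O(1).\]
\item[(c)] If $W=O(n/P^{\varepsilon})$ for a fixed $\varepsilon\in(0,1]$, then $L\ge\lp P+(1-o(1))\lp\log_2P$.
\end{enumerate}
\end{theorem}

\item We give an algorithm, \dcm{} (Deferred-Carry Multiplication), that matches part (b) for $W$ down to order $n/\sqrt P$.

\begin{theorem}[Tightness]\label{thm:intro-tight}
There is a constant $c_0$ with the following property. Consider the block-cyclic layout with block size $b\ge(\log_2n)/\sqrt P$, and let $c_0n/\sqrt P\le W\le n$. The minimum latency of a conventional fixed-schedule algorithm with bandwidth cost at most $W$ is
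\[\lp(nP/W)\pm O(\log\log P).\]
If $b\le n/P^2$, the same holds for the minimum over all fixed-schedule algorithms. For carry-less multiplication the minimum is $\lp P\pm O(1)$.
\end{theorem}
\end{itemize}

The layout of~\cite{DS20} is the case $b=n/P$. With that layout, computation time $O(n^2/P)$, and bandwidth and memory $O(n/\sqrt P)$, the latency of COPSIM can thus be reduced to $(3/2+o(1))\lp P$, and no fixed-schedule standard algorithm achieves a smaller leading constant. One third of this latency is due to carries. At the memory-independent bandwidth $O(n/P^{\log_32})$ of COPK, parts (a) and (b) give latency at least $1.13\lp P$ and $1.63\lp P$, respectively.

We also show that subfunction counting cannot improve the exponent in part (a). As a by-product, the best formula size bound that Nechiporuk's method yields for the middle bit is $\Theta(n^{3/2})$. Wegener and Woelfel~\cite{WW} had placed it between $\Omega(n^{3/2})$ and $O(n^{5/3})$.

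\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:lbcomp} develops the tools for the lower bounds, which are proved in Section~\ref{sec:lower}. Section~\ref{sec:components} describes the collective operations that we use, and Section~\ref{sec:alg} presents and analyzes \dcm{}.

\section{Preliminaries}\label{sec:prelim}

The inputs are integers $0\le A,B<s^n$, written in a base $s\ge2$ with one digit per word. The output is $C=AB$, and $A[i]$ denotes the digit of $A$ of weight $s^i$. In \emph{carry-less} multiplication the output digits are $C[h]=\sum_{i+j=h}A[i]B[j]\bmod s$.

As in~\cite{DS20}, the processors are fully connected and communicate in steps. In one step a processor takes part in at most one message, as sender or as receiver. Messages may be as long as the memories allow. The schedule is \emph{fixed}: the endpoints, step and length of every message are independent of $A$ and $B$. An algorithm that branches on the data, as COPK does on signs, fits this model once its branches are padded to a common schedule.

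In the lower bounds, processors may compute arbitrary functions between steps and may read a shared random string, which does not affect the schedule. We require only that, for every input, each output digit is correct with probability at least $2/3$. Our algorithm is deterministic.

\subsection{Data layout}
A layout assigns an \emph{owner} to each digit of $A$, $B$ and $C$. Input digits start at their owners, and output digits must end at theirs. The layout is \emph{balanced} if no processor owns more than $\alpha n/P$ digits of any one of the three numbers, for a constant $\alpha\ge2$. Hidden constants, and the meaning of ``sufficiently large'', depend only on $\alpha$ and, where it occurs, on $\varepsilon$.

For a power of two $b\le n/P$, the \emph{block-cyclic layout} gives $A[i]$ and $B[i]$ to processor $\lfloor i/b\rfloor\bmod P$, and $C[i]$ to processor $\lfloor i/(2b)\rfloor\bmod P$. It is called \emph{cyclic} for $b=1$ and \emph{contiguous} for $b=n/P$.

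A balanced layout is \emph{scattered} if any $n/P$ consecutive digits of $A$ include a digit of every processor. This implies $n/P\ge P$. Block-cyclic layouts with $b\le n/P^2$ are scattered.

\subsection{Performance metrics}
The \emph{latency} $L$ is the number of steps. The \emph{bandwidth cost} $BW$ is the sum, over the steps, of the length of the longest message in the step. Our lower bounds use only that no processor receives more than $BW$ words. Hence all results also hold when words are counted along a critical path. We write $M$ for the local memory size and $T$ for the number of digit operations on the critical path.

The \emph{state} $(p,t)$ is the content of the memory of processor $p$ immediately after step $t$, including a message just received. The state $(p,0)$ is the input of $p$. Given the random string, a state is determined by the processor's input and the messages it has received. So every state can be encoded in
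\begin{equation}\label{eq:S}
S=\min\{M,\;BW+2\alpha n/P\}
\end{equation}
words.

\subsection{Dependency trees and conventional algorithms}
The \emph{dependency tree} of a processor $k$ has root $(k,L)$. A node $(p,t)$ with $t\ge1$ has the child $(p,t-1)$. If $p$ receives from $q$ in step $t$, it also has the child $(q,t-1)$. The same state may occur at many nodes. A leaf $(p,0)$ is \emph{labeled} by $p$. The state at an internal node is a function of the states at its children and the random string.

A deterministic algorithm is \emph{conventional} if it has designated intermediate values, called \emph{elementary products}, each computed from a fixed state, such that:
\begin{enumerate}
\item[(i)] every elementary product is zero when $A=0$;
\item[(ii)] for $n\le h<5n/4$, the elementary products computed from states in the dependency tree of the owner of $C[h]$ determine $AB\bmod s^n$.
\end{enumerate}
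The standard algorithms of~\cite{DS19} are conventional, because each product $A[i]B[j]$ with $i+j<n$ enters a column sum whose carry is passed upward. So is a Karatsuba or Toom-Cook implementation in which all sub-products feed the upper half of $C$. There one designates the products at the leaves of the recursion and the products of signs.

\section{Overview of the strategy}\label{sec:overview}

A typical dependency tree has $O(\varphi^L)$ leaves, so a typical processor labels $O(\varphi^L/P)$ of them. Consider the states that hang off the paths from these leaves to the root. They have $O(LS\varphi^L/P)$ words in total, and they determine the output digit for every value of that processor's input.

Without carries this is little constraint. An output digit is then an affine function of the processor's digits of $A$, described by $O(n/P)$ coefficients. With carries the output digit reveals much more. One digit of $A$ shifts a chosen window of $B$ to just below the output position. Other digits of $A$ add an offset that triggers a long carry chain exactly when a chosen digit of the window reaches a chosen threshold. In a scattered layout one processor can read $\Omega(n)$ digits of $B$ in this way, which gives $LS\varphi^L=\Omega(nP)$.

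The matching algorithm has bandwidth $O(n/K)$ for a parameter $K\le\sqrt P$. It spends about $\lp(P/K)$ steps gathering operands, $\lp K$ steps summing products, and $\lp K$ steps resolving carries.

\section{Lower bound components}\label{sec:lbcomp}

Fix a multiplication algorithm with a balanced layout, and put
\[\Lambda=64\alpha^2\varphi^L/P.\]

\subsection{A small dependency tree}

\begin{lemma}\label{lem:tree}
There is a position $h\in[n,5n/4)$ such that the dependency tree $\tree$ of the owner of $C[h]$ has at most $4\alpha\varphi^L$ leaves. Call a processor \emph{rare} if it labels at most $\Lambda$ leaves of $\tree$. Then:
\begin{enumerate}
\item[(i)] among any $n/8$ digits of $A$, at least $n/16$ have rare owners;
\item[(ii)] the owner of each $A[j]$ with $j\ge n/4$ labels at least one leaf.
\end{enumerate}
In particular $\Lambda\ge1$, so $L\ge\lp P-O(1)$. The same holds for carry-less multiplication.
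\end{lemma}

\begin{proof}
Let $U_t$ be the $P\times P$ matrix whose $(p,q)$ entry is $1$ if $p=q$ or if $p$ receives from $q$ in step $t$, and $0$ otherwise. After reordering the processors, $U_t$ is block diagonal with blocks $(1)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Its spectral norm is therefore at most $\varphi$. The $P$ dependency trees together have $\mathbf 1^{\top}U_L\cdots U_1\mathbf 1\le P\varphi^L$ leaves. The digits $C[h]$ with $n\le h<5n/4$ have at least $P/(4\alpha)$ distinct owners, so one of these owners has a tree with at most $4\alpha\varphi^L$ leaves.

At most $4\alpha\varphi^L/\Lambda=P/(16\alpha)$ processors are not rare. They own at most $n/16$ digits of $A$, which proves (i).

For (ii), take $B=s^{h-j}<s^n$. The inputs $A=0$ and $A=s^j$ require $C[h]=0$ and $C[h]=1$, with or without carries. If the owner of $A[j]$ labeled no leaf, the two inputs would give the same output distribution.
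\end{proof}

We keep $h$ and $\tree$ fixed. Let $X$ be a nonempty set of nodes of $\tree$, none of which is an ancestor of another. We say that $X$ \emph{covers} a processor if all leaves labeled by it lie in the subtrees rooted at $X$. Let $Q(X)$ be the set of all labels in these subtrees. The \emph{spine} consists of $X$ and its ancestors.

\begin{lemma}\label{lem:sim}
There is a string $Z$ of at most $|X|LS$ words, determined by the random string and the inputs of the processors not covered by $X$, with the following property. Every state on the spine is determined by $Z$, the random string and the inputs of the processors in $Q(X)$.
\end{lemma}

\begin{proof}
Let $Z$ list the states at the nodes off the spine whose parent is a proper ancestor of a node of $X$. There are at most $|X|L$ such parents, and each has at most one child off the spine. The subtree of a listed node is disjoint from the subtrees rooted at $X$, so it has no leaf labeled by a covered processor. The inputs of $Q(X)$ and the random string determine the states at $X$. The rest of the spine is evaluated from the bottom up, using $Z$.
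\end{proof}

\subsection{Generating offsets}
We show that any set of $u$ digits of $A$ in a suitable range can generate arbitrary offsets with a precision of $\Omega(u)$ digits. Write $e(x)=\exp(2\pi\mathrm ix)$.

\begin{fact}[Erd\H os--Tur\'an; see {\cite[Chapter 2]{KN74}}]\label{fact:et}
There is an absolute constant $c_1$ such that, for any $\xi_1,\dots,\xi_N\in\mathbb R/\mathbb Z$, any integer $F\ge1$ and any arc, the fraction of the $\xi_k$ in the arc differs from its length by at most
\[c_1\Bigl(\frac1F+\sum_{f=1}^F\frac1f\Bigl|\frac1N\sum_{k=1}^Ne(f\xi_k)\Bigr|\Bigr).\]
\end{fact}

For a set $G$ of positions, let $\mathcal A_G$ be the set of the $s^{|G|}$ nonnegative integers whose digits outside $G$ are zero.

\begin{lemma}\label{lem:offset}
There is an absolute constant $u_0$ with the following property. Let $G\subseteq[3n/4,7n/8)$ have $u\ge u_0$ elements, and let $\ell=\lfloor u/4\rfloor$. Then there is an integer $0\le B_0<s^{n/2}$ such that the points $aB_0/s^{h+1}\bmod1$, for $a\in\mathcal A_G$, meet every arc of length $s^{-\ell-2}$.
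\end{lemma}

\begin{proof}
Let $N=F=s^u\le s^{n/8}$, and choose $B_0$ uniformly. For distinct $a,a'\in\mathcal A_G$ and $1\le f\le F$, the integer $f(a-a')$ is a nonzero multiple of $s^{3n/4}$ of absolute value less than $s^n$. Since $n<h+1\le5n/4$, the number $f(a-a')/s^{h+1}$ is a multiple of $s^{-n/2}$ and is not an integer. Hence $e(f(a-a')B_0/s^{h+1})$ has mean zero, and
\[\mathbb E\,\Bigl|\frac1N\sum_{a\in\mathcal A_G}e(faB_0/s^{h+1})\Bigr|^2=\frac1N.\]
By Cauchy--Schwarz, the bound in Fact~\ref{fact:et} has mean at most $c_1(1/N+(1+\ln N)/\sqrt N)$. For $u_0$ large this is at most $N^{-1/3}<s^{-\ell-2}$. Any $B_0$ for which the bound is at most its mean satisfies the lemma.
\end{proof}

\subsection{Reading digits through a carry}
Let $G$ and $\ell$ be as in Lemma~\ref{lem:offset}. The \emph{window} of a position $j\in[n/4,3n/8)$ is the set $\{h-j-\ell,\dots,h-j-1\}$. Since $\ell\le n/32$, every window lies in $(n/2,n)$.

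\begin{lemma}\label{lem:read}
Let $J\subseteq[n/4,3n/8)$, and let $H$ be a subset of the union of the windows of the positions in $J$. Suppose that:
\begin{enumerate}
\item[(i)] $X$ covers the owners of the digits $A[i]$, $i\in G$;
\item[(ii)] either $|J|=1$, or $X$ covers the owners of the digits $A[j]$, $j\in J$;
\item[(iii)] no processor in $Q(X)$ owns a digit $B[x]$ with $x\in H$.
\end{enumerate}
Then $|X|LS\ge|H|/50$.
\end{lemma}

\begin{proof}
Let $H'$ consist of the even or the odd elements of $H$, whichever are more numerous. Put $\lambda=\lfloor\log_2s\rfloor$ and
\[B=B_0+\sum_{x\in H'}v_xs^x,\]
where $B_0$ comes from Lemma~\ref{lem:offset} and the $v_x$ are independent uniform $\lambda$-bit numbers.

A \emph{query} is a value $A=s^j+a$ with $j\in J$ and $a\in\mathcal A_G$. By (i) and (ii), any two queries differ only in digits owned by covered processors. Thus the string $Z$ of Lemma~\ref{lem:sim} is the same for all queries. By (iii), the inputs of $Q(X)$ do not involve any $v_x$. So $Z$ and the random string determine the algorithm's value of $C[h]$ for every query.

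\emph{A query that makes a comparison.} Fix $x\in H'$ and a threshold $v\in\{1,\dots,s-1\}$, and suppose that the $v_{x'}$ with $x'>x$ are known. Choose $j\in J$ whose window contains $x$. Put $\delta=s^{x+j-h-1}$, so that $s^{-\ell-1}\le\delta\le s^{-2}$. Since $B[x-1]=0$,
\[s^jB/s^{h+1}=y+\delta(v_x+r),\qquad 0\le r<1/2,\]
where $y$ is the known contribution of the digits above position $x$. As $\delta/2\ge s^{-\ell-2}$, Lemma~\ref{lem:offset} provides $a\in\mathcal A_G$ with
\[aB_0/s^{h+1}\equiv-y-\delta v+\delta\eta\pmod1,\qquad0\le\eta\le1/2.\]
The number $a(B-B_0)$ is divisible by $s^{5n/4}$, and hence by $s^{h+1}$. For $A=s^j+a$ we obtain
\[AB/s^{h+1}\equiv\delta\,(v_x-v+r+\eta)\pmod1,\qquad0\le r+\eta<1.\]
If $v_x\ge v$, the right side lies in $[0,1/s)$, so $C[h]=0$. If $v_x<v$, it lies in $(-1/s,0)$, so $C[h]=s-1$.

\emph{Counting information.} List the $\lambda|H'|$ random bits of $B$ by decreasing $x$, and within each $v_x$ from the most significant bit down. Given the earlier bits, the next bit is decided by one comparison of the above kind. The query depends only on the earlier bits, and the algorithm answers it correctly with probability at least $2/3$. By Fano's inequality, each bit has entropy less than $0.92$ conditioned on the earlier bits, $Z$ and the random string. By the chain rule, $Z$ carries at least $0.08\lambda|H'|$ bits of information about $B$, given the random string. Hence
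\[|X|LS\log_2s\ \ge\ 0.08\,\lambda|H'|\ \ge\ 0.08\cdot\frac{\log_2s}2\cdot\frac{|H|}2.\qedhere\]
\end{proof}

\section{Latency lower bounds}\label{sec:lower}

In each proof below, the set $X$ is nonempty by Lemma~\ref{lem:tree}(ii).

\subsection{Arbitrary algorithms on balanced layouts}

\begin{theorem}\label{thm:any}
Every fixed-schedule multiplication algorithm with a balanced layout satisfies $LS\varphi^L=\Omega(n\sqrt P)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tree}(i), at least $n/16$ digits of $A$ in positions $[3n/4,7n/8)$ have rare owners. So some set of at most $\sqrt P$ rare processors owns $u=n/(16\sqrt P)$ of them. Let $G$ consist of these $u$ positions. Then $u\ge\sqrt P/16\ge u_0$ and $\ell=\Theta(n/\sqrt P)$.

Likewise, at least $n/16$ digits of $A$ in positions $[n/4,3n/8)$ have rare owners. From their positions, greedily choose a set $J$ of $\lceil n/(16\ell)\rceil=O(\sqrt P)$ elements at mutual distance at least $\ell$. The windows of these elements are disjoint and contain at least $n/16$ positions.

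Let $I$ be the set of owners of the digits $A[i]$, $i\in G\cup J$. It consists of $O(\sqrt P)$ rare processors. Let $X$ be the set of leaves labeled by $I$. Then $X$ covers $I$, $Q(X)=I$, and $|X|=O(\Lambda\sqrt P)$. Obtain $H$ from the windows by deleting the $O(n/\sqrt P)$ positions whose digit of $B$ is owned by $I$. Lemma~\ref{lem:read} gives $\Lambda\sqrt P\,LS=\Omega(n)$, as claimed.
\end{proof}

Theorem~\ref{thm:any} improves on the fan-in bound only when $S$ is below $n/\sqrt P$. The next theorem applies to any polynomial saving over $n$.

\begin{theorem}\label{thm:near}
Fix $\varepsilon\in(0,1]$. Every fixed-schedule multiplication algorithm with a balanced layout and $S=O(n/P^\varepsilon)$ satisfies $\varphi^L=\Omega(P\log P/\log\log P)$.
\end{theorem}

\begin{proof}
Let $\rho=\lfloor\varepsilon\log_2P/(8\log_2\log_2P)\rfloor$, and suppose for a contradiction that $\Lambda\le\rho$. Then $L=O(\log P)$, and $\tree$ has at most $\rho P$ leaves.

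Call a subtree \emph{small} if it has at most $\tau=P/(32\alpha\rho)$ leaves. At each depth, at most $32\alpha\rho^2$ nodes root a subtree that is not small. So there are at most $64\alpha\rho^2L+1\le\log_2^4P$ maximal small subtrees, and they partition the leaves.

The \emph{signature} of a processor is the set of roots of the maximal small subtrees in which it labels a leaf. A rare processor has a signature of size at most $\rho$. There are at most $(\log_2P)^{4\rho}\le P^{\varepsilon/2}$ nonempty signatures of such size. By Lemma~\ref{lem:tree}, there is a set $G\subseteq[3n/4,7n/8)$ of at least $n/(16P^{\varepsilon/2})\ge u_0$ positions whose digits of $A$ have rare owners with a common signature $X$. The set $X$ covers these owners.

We have $|Q(X)|\le\rho\tau$, so $Q(X)$ owns at most $n/32$ digits of $B$. The positions $n/4,n/4+\ell,n/4+2\ell,\dots$ below $3n/8$ have disjoint windows of total size at least $n/8$. For one such position $j$, the processors in $Q(X)$ own at most a quarter of the digits of $B$ in its window. Apply Lemma~\ref{lem:read} with $J=\{j\}$ and with $H$ the rest of that window. It gives $\rho LS=\Omega(n/P^{\varepsilon/2})$. But $\rho LS=O(n\log^2P/P^\varepsilon)$, a contradiction for large $P$.
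\end{proof}

\subsection{Scattered layouts and conventional algorithms}

\begin{theorem}\label{thm:full}
A fixed-schedule multiplication algorithm with a balanced layout satisfies $LS\varphi^L=\Omega(nP)$ if the layout is scattered or the algorithm is conventional.
\end{theorem}

\begin{proof}
In both cases we choose a rare processor $p$ and let $X$ be the set of leaves labeled by $p$. Then $|X|\le\Lambda$ and $Q(X)=\{p\}$. It suffices to show that $|X|LS=\Omega(n)$.

\emph{Scattered layout.} By Lemma~\ref{lem:tree}(i), some rare processor $p$ owns the digits of $A$ in a set $G\subseteq[3n/4,7n/8)$ of size $u=n/(16P)\ge P/16\ge u_0$. Divide $[n/4,3n/8)$ into $P/8$ intervals of length $n/P$. From every second interval choose a position whose digit of $A$ is owned by $p$, and let $J$ be the set of chosen positions. Their windows are disjoint and contain $P\ell/16=\Omega(n)$ positions. Obtain $H$ by deleting the at most $\alpha n/P$ positions whose digit of $B$ is owned by $p$, and apply Lemma~\ref{lem:read}.

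\emph{Conventional algorithm.} Choose $j\in[n/4,3n/8)$ such that $A[j]$ has a rare owner $p$, and set $A=s^j$. Let $B$ range over the integers below $s^{n/2}$ whose digits owned by $p$ are zero. The input of $p$ is then fixed, so the string $Z$ of Lemma~\ref{lem:sim} determines all elementary products computed on the spine.

A node of $\tree$ off the spine has no leaf labeled by $p$ in its subtree. Its state is the same as for $A=0$, so its elementary products are zero. Hence $Z$ determines all elementary products in $\tree$. It therefore determines $s^jB\bmod s^n=s^jB$, and thus $B$. Counting the choices of $B$ gives $|X|LS\ge n/2-\alpha n/P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-lower}]
By~\eqref{eq:S} and $W\ge n/P$, we have $S=O(W)$. If $L>2\lp P$, all three claims hold trivially. Otherwise $L=O(\log P)$, and parts (a), (b) and (c) follow by taking logarithms in Theorems~\ref{thm:any}, \ref{thm:full} and~\ref{thm:near}, respectively.
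\end{proof}

\subsection{The limit of subfunction counting}
For unrestricted algorithms on the contiguous layout, we have not proved the bound of Theorem~\ref{thm:full}. The next proposition explains why the method stops short of it.

\begin{proposition}\label{prop:limit}
Let $Y$ be a union of $k$ disjoint intervals of digits of $A$ or $B$, each of length at most $m$. For any $h$, fixing the digits outside $Y$ turns $C[h]$ into one of at most $s^{O(k^2m)}$ functions of $Y$.
\end{proposition}

\begin{proof}
Let $a=(a_1,\dots,a_k)$, with $0\le a_i<s^m$, list the numbers written in the intervals. Expanding the product and reducing its coefficients modulo $1$ gives
\[AB/s^{h+1}\equiv\theta_a(x):=q(a)+x_0+\sum_{i=1}^ka_ix_i\pmod1.\]
Here $q(a)\in[0,1)$ does not depend on the fixed digits, and $x\in[0,1)^{k+1}$ depends only on them. We have $C[h]=\lfloor s\theta_a(x)\rfloor\bmod s$ and $0\le\theta_a(x)<(k+2)s^m$. So the function of $Y$ is determined by the position of $x$ relative to at most $N=(k+2)s^{km+m+1}$ hyperplanes of the form $s\theta_a(x)=t$ with $t$ an integer. An arrangement of $N$ hyperplanes in $\mathbb R^{k+1}$ has at most $(2N+1)^{k+1}=s^{O(k^2m)}$ faces.
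\end{proof}

In the contiguous layout, a subfunction of one output digit on the inputs of $k$ processors is thus described by $O(\min\{n,k^2n/P\})=O(kn/\sqrt P)$ words. The proof of Theorem~\ref{thm:any} attains this ratio of $n/\sqrt P$ words per processor.

For $s=2$ and $m=1$, partition the input bits into sets of sizes $k_1,k_2,\dots$. Nechiporuk's measure, the sum of the logarithms of the numbers of subfunctions on these sets, is $\sum_iO(\min\{n,k_i^2\})=\sum_iO(k_i\sqrt n)=O(n^{3/2})$. This matches the lower bound in~\cite{WW}.

\section{Parallel algorithmic components}\label{sec:components}

We use three collective operations. They combine the Fibonacci gossip schedule~\cite{EM89,KCV92} with the familiar decomposition of an all-reduce into a reduce-scatter and an all-gather~\cite{TRG05}. An \emph{item} is a vector of $z$ words. When items are added, we assume that all partial sums also fit in $z$ words.

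\begin{lemma}\label{lem:coll}
Let $q\ge2$ be a power of two, and let $q_1$ be the least power of two that is at least $\log_2q$. A set of $q$ processors can perform the following operations.
\begin{enumerate}
\item[(a)] \textsc{AllGather}: each processor starts with one item and ends with all $q$ items. The latency is at most $\lp q+O(1)$ and the bandwidth is $O(qz)$.
\item[(b)] \textsc{ReduceScatter}: each processor starts with $q$ items, and processor $i$ ends with the sum of all $i$-th items. The costs are as in (a).
\item[(c)] \textsc{AllReduce}: each processor starts with $q_1$ items and ends, for every $i$, with the sum of all $i$-th items. The latency is at most $\lp q+\lp q_1+O(1)$ and the bandwidth is $O(q_1z)$.
\end{enumerate}
In each case, the bound on bandwidth also bounds memory and digit operations.
\end{lemma}

\begin{proof}
(a) Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let $t$ be maximal with $2F_t\le q$. Then $q<4F_t$. Divide the processors into $F_t$ cells of two to four members, indexed modulo $F_t$. In $O(1)$ steps, two members $p_i$ and $p_i'$ of cell $i$ obtain all items of that cell.

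We maintain the following invariant for $j=2,\dots,t$. In one of the families $(p_i)$ and $(p_i')$, member $i$ holds the items of the $F_j$ consecutive cells starting at $i$. In the other family, member $i$ holds those of the $F_{j-1}$ consecutive cells starting at $i$. To pass from $j$ to $j+1$, member $i$ of the latter family receives the items held by member $i+F_{j-1}$ of the former. This takes one step and combines disjoint sets of cells.

After $t-2\le\lp q$ steps, each cell has a member holding all items, and it informs the cell in $O(1)$ steps. The message lengths sum to $O(z\sum_{j\le t}F_j)=O(qz)$.

(b) In (a), omit any transmission of an item to a processor that already has it. Item $i$ then travels along a spanning tree rooted at processor $i$. Reverse the schedule and add the $i$-th items along this tree.

(c) Arrange the processors in rows of length $q_1$, and apply (b) in each row. In each column, run the schedule of (a), sending the sum of the items in place of their list. This is correct because the sets being combined are disjoint, and it costs $O(z\log q)$ words. Finally, apply (a) in each row. The latency is at most $2\lp q_1+\lp(q/q_1)+O(1)$.
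\end{proof}

We also use that any permutation of messages among the processors takes at most three steps, since the edges of a cycle can be split into three matchings.

\section{\dcm{}: Deferred-Carry Multiplication}\label{sec:alg}

\subsection{Description and analysis}
Consider the block-cyclic layout with $b\sqrt P\ge\log_2n$, and let $K$ be a power of two with $2\le K\le\sqrt P$. Put
\[\sigma=bP/K,\qquad\beta=s^\sigma,\qquad g=n/(bP),\qquad N=gK.\]
Then $g\sigma=n/K$, $\sigma\ge K$ and $N\le n\le\beta$.

Write $A=\sum_{u<N}A_u\beta^u$ and $B=\sum_{v<N}B_v\beta^v$, where the \emph{segments} $A_u$ and $B_v$ have $\sigma$ digits. \emph{Class} $c$ of a factor consists of its segments whose index is $c$ modulo $K$. Divide the processors into $K$ \emph{groups} of $P/K$ consecutive processors. Group $c$ owns class $c$ of both factors, and the $2g$ segments of $C$ whose index is $2c$ or $2c+1$ modulo $2K$. Name the members of group $c$ as $(c,r,y)$, with $0\le r<K$ and $0\le y<P/K^2$. Group and class indices are taken modulo $K$.

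The \emph{column sums} $D_w=\sum_{u+v=w}A_uB_v$ are less than $N\beta^2\le\beta^3$, with empty sums equal to zero. Let $D_{w,0},D_{w,1},D_{w,2}$ be the base-$\beta$ digits of $D_w$, and put
\[E_w=D_{w,0}+D_{w-1,1}+D_{w-2,2}\le3\beta-3.\]
Then $C=\sum_wE_w\beta^w$. Segment $w$ of $C$ equals $(E_w+\kappa_w)\bmod\beta$, where the carries satisfy
\begin{equation}\label{eq:carry}
\kappa_0=0,\qquad\kappa_{w+1}=f_w(\kappa_w),\qquad f_w(\kappa)=\lfloor(E_w+\kappa)/\beta\rfloor.
\end{equation}
Each $f_w$ maps $\{0,1,2\}$ to itself, so it is described by a table of $O(1)$ words, as in carry-lookahead addition. To compute the $E_w$ for its own segments, group $c$ needs the $4g$ column sums with indices in
\[V_c=\{2c+d+2Ki:\ -2\le d\le1,\ 0\le i<g\}.\]

\dcm{} proceeds as follows.
\begin{enumerate}
\item \textbf{Gathering:} Each group runs \textsc{AllGather} on its inputs. Every member of group $c$ now holds class $c$ of $A$ and of $B$.
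\item \textbf{Routing:} Processor $(c,r,y)$ receives class $r$ of $A$ from $(r,c,y)$. For $-2\le d\le1$, it receives class $2c+d-r$ of $B$ from $(2c+d-r,c,y)$. Each of these five transfers is a permutation.
\item \textbf{Local multiplication:} For each $w\in V_c$, processor $(c,r,y)$ computes the sum of the terms $A_uB_{w-u}$ with $u\equiv r\pmod K$, using long multiplication.
\item \textbf{Summation:} For each $c$ and $y$, the $K$ processors $(c,\cdot,y)$ add their results with \textsc{AllReduce}. Each of them obtains $D_w$ for all $w\in V_c$, and computes $E_w$ and $f_w$ for the output segments of group $c$.
\item \textbf{Carry resolution:} For each $r$ and $y$, the $K$ processors $(\cdot,r,y)$ run \textsc{AllGather} on their tables. Every processor now has all the $f_w$. It evaluates~\eqref{eq:carry} and extracts its own output digits.
\end{enumerate}

\begin{theorem}\label{thm:alg}
On the block-cyclic layout with $b\sqrt P\ge\log_2n$, and for a power of two $2\le K\le\sqrt P$, \dcm{} is a conventional fixed-schedule algorithm that computes $C=AB$ with
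\begin{align*}
L&\le\lp(PK)+\lp\log_2K+O(1),\\
BW,\ M&=O(n/K),\\
T&=O(n^2/K^2).
\end{align*}
For $K=\sqrt P$, a variant computes the carry-less product with $L\le\lp P+O(1)$ and the same bounds on $BW$, $M$ and $T$.
\end{theorem}

\begin{proof}
If $w=2c+d+2Ki$ and $u\equiv r\pmod K$, then $B_{w-u}$ belongs to class $2c+d-r$. So phase 2 supplies all operands of phase 3. Summing over $r$ gives $D_w$, and correctness follows from~\eqref{eq:carry}. Through phases 4 and 5, each processor $(c,r,y)$ hears from all processors $(\cdot,\cdot,y)$, which together form all $n^2$ digit products. These products vanish for $A=0$, so the algorithm is conventional.

Phase 1 takes at most $\lp(P/K)+O(1)$ steps, and phase 2 takes $O(1)$ steps. Both have bandwidth $O(n/K)$. In phase 3 a processor forms at most $4g^2$ products of segments, using $O(g^2\sigma^2)=O(n^2/K^2)$ operations.

In phase 4, apply Lemma~\ref{lem:coll}(c) with $q=K$. Cut each of the $4g$ partial column sums into $q_1$ pieces of $3\sigma/q_1$ digits, and pad each piece with $\log_2K$ leading zeros so that no overflow occurs. The $i$-th item consists of the $i$-th pieces. The items have total length $4g(3\sigma+q_1\log_2K)=O(g\sigma)$, since $\sigma\ge K$. The summed pieces are recombined locally. The phase takes at most $\lp K+\lp\log_2K+O(1)$ steps and has bandwidth $O(n/K)$.

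Phase 5 takes at most $\lp K+O(1)$ steps and has bandwidth $O(gK)=O(n/K)$. A processor stores $O(n/K)$ words at any time and performs $O(n/K)$ digit operations outside phase 3. Adding up the costs gives the stated bounds.

For the carry-less product, regard the segments as polynomials over $\mathbb Z/s\mathbb Z$. Output segment $w$ is the low part of $D_w$ plus the high part of $D_{w-1}$, which is a linear function of the results of phase 3. With $K=\sqrt P$, group $c$ consists of exactly the $K$ processors $(c,\cdot,0)$. One \textsc{ReduceScatter} in each group, with items of $2n/P$ words, therefore replaces phases 4 and 5. The total latency is at most $2\lp\sqrt P+O(1)$.
\end{proof}

\subsection{Comparison with the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:intro-tight}]
Choose $c_0\ge2$ such that both algorithms of Theorem~\ref{thm:alg} have $BW,M\le c_0n/K$. Let $K$ be the least power of two that is at least $c_0n/W$. Then $2\le K\le\sqrt P$, and \dcm{} has bandwidth at most $W$ and latency at most
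\[\lp(nP/W)+\lp\log_2P+O(1).\]
By Theorem~\ref{thm:intro-lower}(b), every conventional algorithm with bandwidth at most $W$ has latency at least
\[\lp(nP/W)-\lp\log_2P-O(1).\]
If $b\le n/P^2$, the layout is scattered and this lower bound holds for all fixed-schedule algorithms. The statement on carry-less multiplication follows from Theorem~\ref{thm:alg} and Lemma~\ref{lem:tree}.
\end{proof}

\section{Conclusion}

With a fixed communication schedule and a balanced layout, carries force a trade-off between the latency and the bandwidth of integer multiplication. For bandwidth $W$ between order $n/\sqrt P$ and $n$, we determined the optimal latency up to an additive $O(\log\log P)$, for all algorithms on fine block-cyclic layouts and for conventional algorithms on the contiguous layout. For fixed schedules, this settles the latency question of~\cite{DS20} for standard multiplication in the memory-independent regime, including the leading constant.

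Several questions are not resolved here. For unrestricted algorithms on the contiguous layout our bounds do not match, and Proposition~\ref{prop:limit} shows that counting the subfunctions of an output digit cannot close the gap. For $W$ below $n/\sqrt P$, which includes the memory-independent bandwidth of COPK and the limited-memory regime of both algorithms of~\cite{DS20}, we give lower bounds but no matching algorithm. Finally, our proofs need a dependency tree that is the same for all inputs, and we do not know whether data-dependent schedules can avoid the cost of carries.

\end{document}
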